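# Approximation Schemes for the Prediction Error in Spatial Subset Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider choosing $k$ of $n$ random variables so as to minimize the mean squared error of linearly predicting a target, when the variables are values of a random field at arbitrary points of $\mathbb R^d$. For general covariances, this error cannot be approximated within any factor unless P = NP. Das and Kempe solved the case of exponentially decaying covariances on a line, and asked about higher dimensions and other laws of decay.

We answer this question for Matérn covariances of non-integer smoothness $\nu$ in every fixed dimension $d\ge2$. If $\nu<1$, which includes exponential decay, the error has a polynomial-time approximation scheme (PTAS). If $\nu>1$, it is NP-hard to approximate within exponential factors, even with $k^{1-\delta}$ extra variables. With $\epsilon k$ extra variables, local search is a $(1+\epsilon)$-approximation for every non-integer $\nu$, with arbitrary measurement noise and any number of targets. We assume nothing about the spacing of the points, the condition number, or the targets.

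The algorithms rest on a separator theorem for random fields: every linear combination of observations is a sum of combinations of constant size, whose supports barely overlap and whose variances add up to little more than the original variance.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A quantity such as temperature or soil acidity can be measured at $n$ possible sites, but only $k$ measurements can be afforded. They will be used to predict a target $Z$, such as a regional average, or many targets at once. The covariance of two measurements decays with their distance. The standard model of this decay is the Matérn family, whose parameter $\nu$ describes the smoothness of the field. Exponential decay is the case $\nu=1/2$. This leads to the spatial form of the subset selection problem:

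> Given the covariances among the observations $X_x$ and the targets $Z^1,\dots,Z^q$, find a set $S$ of at most $k$ sites minimizing $\mathrm{Err}(S)=\sum_\tau\min_{\alpha}\mathrm E[(Z^\tau-\sum_{x\in S}\alpha_xX_x)^2]$.

We write $\mathrm{OPT}_k$ for the optimum. Many guarantees for subset selection concern the error reduction $R^2(S)=\mathrm{Err}(\emptyset)-\mathrm{Err}(S)$ instead. A good sensor network explains nearly all of the variance, however, and then even a $(1-\epsilon)$-approximation for $R^2$ can have an error arbitrarily many times $\mathrm{OPT}_k$.

Our goal is to approximate the error itself. Nearby sites make the covariance matrix nearly singular, so perturbation arguments do not apply. They also act as suppressor variables: two close sensors can reveal a difference that neither sees alone. So the objective has no diminishing returns.

### 1.1 Our Results

Fix the dimension, a Matérn covariance of non-integer smoothness $\nu$, and $\epsilon>0$. The sites and targets are arbitrary.

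1. For $\nu<1$, one target and no measurement noise, we find $k$ sites with error at most $(1+\epsilon)\mathrm{OPT}_k$ in polynomial time (Section 6).

2. For $\nu>1$ and $d\ge2$, the same problem is NP-hard to approximate within $2^{n^b}$, even with $k+k^{1-\delta}$ sites, for any fixed $b,\delta>0$ (Section 7). Thus approximability ends where the field becomes differentiable.

3. For every non-integer $\nu$, any noise variances and any number of targets, local search with exchanges of constant size finds $(1+\epsilon)k$ sites with error at most $(1+\epsilon)\mathrm{OPT}_k$ (Section 5).

The third result covers the average kriging variance, weighted kernel quadrature on a finite candidate set, and the trace error of Nyström approximation. In each case the comparison is with the best $k$ points for the given instance.

The main tool is the splitting theorem of Section 4. It plays the role of the planar separator theorem, although the covariance graph here is complete.

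### 1.2 Related Work

Das and Kempe [7] gave an exact dynamic program for exponential decay on a line, using the tridiagonal inverse of the covariance matrix. Dutta et al. [9] revisit the spatial problem with a greedy heuristic. Dynamic programming extends to sparse matrices of bounded treewidth, under further assumptions on conditioning or structure [4, 20]. Krause et al. [18] obtain guarantees by optimizing mutual information instead of the error.

For general covariances, the guarantee for Forward Regression depends on the submodularity ratio or on sparse eigenvalues [8]. Axiotis and Sviridenko [3] match the optimal error up to an additive term using $O(\kappa k)$ variables, where $\kappa$ is a restricted condition number. Lin et al. [19] show that this dependence is essentially necessary under a small-set expansion hypothesis, and Foster et al. [12] prove strong bicriteria hardness. In our setting $\kappa$ is unbounded. For Sobolev kernels, Karvonen and Santin [16] prove that greedy quadrature attains the optimal rate of convergence for a class of targets. We know of no earlier relative-error guarantee for arbitrary sites and targets in dimension two or more.

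Several of our techniques are adapted from elsewhere. Analyzing local search through recursive separators [13] goes back to Chan and Har-Peled [5] and Mustafa and Ray [21]. Matching close pairs from two solutions and thinning the rest of the optimum follows work on clustering by Cohen-Addad et al. [6]; see also [14]. We shift grids at random as Arora does [1], and use barycentric spanners [2]. The induction in Section 4.2 is modeled on Fefferman's approach to Whitney extension [10, 11]. That section proves a worst-case form of the screening effect, which is known for regularly spread sites [22, 23].

## 2. PRELIMINARIES

Distances between sites are in the maximum norm. We write $B(y,\rho)$ for the closed box with center $y$ and radius $\rho$, and $2z$ for the concentric double of a box $z$. Let $\langle\xi\rangle=(1+\|\xi\|_2^2)^{1/2}$.

**Definition 2.1 (Smoothness).** *Let $\nu>0$ be a non-integer and $s=\nu+d/2$. A centered field $F$ has* smoothness $\nu$ *if $\mathrm{Cov}[F(x),F(y)]=\int e^{i\xi\cdot(x-y)}f(\xi)\,d\xi$, where $f\ge c\langle\xi\rangle^{-2s}$ and $|\partial^\alpha f|\le C_\alpha\langle\xi\rangle^{-2s-|\alpha|}$ for all $\alpha$.*

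The Matérn covariance has $f\propto(\kappa^2+\|\xi\|_2^2)^{-s}$ for some $\kappa>0$. Our algorithms apply to every field satisfying the definition. Positive constants $c,C$ depend only on $f$ and may change between occurrences.

The sites are distinct points. The observation $X_x$ is $F(x)$ plus noise of variance $\sigma_x^2\ge0$. The noise terms are uncorrelated with each other and with $F$.

A *combination* is a function $\mu=(\mu^1,\dots,\mu^q)$ from sites to $\mathbb R^q$. We identify it both with a discrete measure and with the random vector $\sum_x\mu(x)X_x$, whose total variance is
$$\|\mu\|^2=\int|\hat\mu|^2f+\sum_x\sigma_x^2|\mu(x)|^2 .$$
The product $\chi\mu$ with a function $\chi$ is pointwise. Let $P_U$ be the coordinatewise projection onto the span of $\{X_x:x\in U\}$, and let $\mathrm{Res}(\mu,U)=\mu-P_U\mu$. Then $\mathrm{Err}(S)=\|Z-P_SZ\|^2$.

The input consists of rational sites and a rational joint covariance matrix of the observations and targets. Kernel values are usually irrational. We therefore require only that the block of the observations agree with the model within a factor $1\pm\epsilon_1$ in the semidefinite order, for a small constant $\epsilon_1$ depending on $\epsilon$ and $f$. The algorithms use the model only through Theorem 4.2, Lemma 6.2, and upper bounds on $\|X_x\|$ and $\|X_x-X_y\|$. All of these tolerate such a perturbation, so we ignore it below.

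## 3. LOCALIZATION BOUNDS

We first show that a smooth cutoff extracts the variance of a combination that resides in a region at fine scales. To make this true, we must cancel finitely many moments.

Fix a standard smooth dyadic partition $\sum_{i\ge0}\eta_i(\xi)^2=1$. Here $\eta_0$ is supported in $\|\xi\|_2\le2$, and $\eta_i$ in $2^{i-1}\le\|\xi\|_2\le2^{i+1}$ for $i\geq 1$. Let $G_i$ be the Fourier multiplier $(2\pi)^{d/2}\eta_i\sqrt f$. Define
$$\Phi\mu(y,i)=(G_i\mu)(y),\qquad \Phi\mu(x,\infty)=\sigma_x\mu(x).$$
This is an isometry into $L^2$, with counting measure on the sites at $i=\infty$. It extends to noise-free values and derivatives of $F$ of order less than $\nu$.

For a function $\chi$, put $\chi^\ell(y,i)=\chi(y)$ if $2^{-i}\le\ell$, and $\chi^\ell(y,i)=0$ otherwise. The variance *near* scale $\ell$ and the variance *up to* scale $\ell$ are
$$[\mu]_\ell^2=\int|\hat\mu|^2f\,\min\{(\ell\langle\xi\rangle)^{2s},(\ell\langle\xi\rangle)^{-2}\},\qquad E_\ell(\mu)=\|1^\ell\Phi\mu\|^2+[\mu]_\ell^2 .$$
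Integrating the weight, and treating $\ell\langle\xi\rangle\le4$ and $\ell\langle\xi\rangle>4$ separately, gives
$$\int_0^\ell[\mu]_u^2\,\frac{du}u\le CE_\ell(\mu),\qquad \sum_{i\in\mathbb Z}[\mu]_{2^i}^2\le C\|\mu\|^2. \tag{1}$$

Let $\mathcal P$ be the space of polynomials of degree less than $\nu$, and let $D=\dim\mathcal P$. The *moments* $m(u)$ of a distribution $u$ are its restriction to $\mathcal P$. For a functional $m$ on $\mathcal P$ and a box $z=B(y,\rho)$, define
$$|m|_z^2=\sum_{|\alpha|<\nu}\rho^{2(\nu-|\alpha|)}m((x-y)^\alpha)^2,\qquad V_ym=\sum_{|\alpha|<\nu}\frac{m((x-y)^\alpha)}{\alpha!}\,\partial^\alpha F(y).$$
We also write $V_z$ for $V_y$. As a distribution, $V_ym$ is supported at $y$ and has moments $m$.

**Lemma 3.1.** *Let $\ell\le1$, and let $z$ be a box with radius in $[\ell,4\ell]$. Let $u$ be a finite linear combination of observations and derivatives as above, supported in $2z$.*

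1. *$|m|_a\le C|m|_z$ for every box $a\subseteq2z$.*
2. *$|m(u)|_z\le C[u]_\ell$. If $m(u)=0$, then $\|(1-1^\ell)\Phi u\|\le C[u]_\ell$.*
3. *For $y,y'\in2z$, we have $E_\ell(V_ym)\le C|m|_z^2$ and $\|V_ym-V_{y'}m\|\le C|m|_z$.*

**Proof.** Part 1 follows by re-expanding monomials about the center of $z$.

Let $u'$ be the image of $u$ under $x\mapsto x/\ell$. The weight defining $[u]_\ell^2$ is comparable to $\ell^{2s}\langle\ell\xi\rangle^{-2s-2}$, so
$$[u]_\ell\asymp\ell^\nu\|u'\|_{H^{-s-1}}. \tag{2}$$
Testing $u'$ against monomials times a fixed bump function bounds the moments. If they vanish, test instead against an exponential minus its Taylor polynomial, times the bump. This gives $|\hat u(\xi)|\le C(\ell\|\xi\|_2)^{\lceil\nu\rceil}\ell^{-\nu}[u]_\ell$ for $\|\xi\|_2\le2/\ell$. Integrating the square against $f\le C\|\xi\|_2^{-2\nu-d}$ proves part 2, because $\lceil\nu\rceil>\nu$.

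Next, $|\widehat{V_ym}(\xi)|\le C\ell^{-\nu}\langle\ell\xi\rangle^{\lfloor\nu\rfloor}|m|_z$, and the weight defining $E_\ell$ is at most $C\ell^{2s}\langle\ell\xi\rangle^{-2s}$. Since $\lfloor\nu\rfloor<\nu$, integration gives the first bound of part 3. Combining it with part 2 for $u=V_ym-V_{y'}m$ gives the second. ■

Fix $K\ge2$. A *cutoff of scale $\ell$* is a function $\chi:\mathbb R^d\to[0,1]$ with $|\partial^\alpha\chi|\le C_\alpha(K/\ell)^{|\alpha|}$, supported in a specified box $z_\chi$ with radius in $[\ell,4\ell]$.

**Lemma 3.2.** *Consider finitely many cutoffs of scale $\ell$, with each point in at most $C$ supports. For each scalar combination $\mu$, there are numbers $\beta_\chi$ with $\sum_\chi\beta_\chi^2\le K^C[\mu]_\ell^2$ such that*
$$[\chi\mu]_\ell\le\beta_\chi,\qquad\|1^\ell\Phi(\chi\mu)-\chi^\ell\Phi\mu\|\le\beta_\chi. \tag{3}$$
*If $\ell\le1$, then $m=m(\chi\mu)$ also satisfies, for all $y\in z_\chi$,*
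$$|m|_{z_\chi}\le\beta_\chi,\qquad\|\Phi(\chi\mu-V_ym)-\chi^\ell\Phi\mu\|\le\beta_\chi. \tag{4}$$

**Proof.** We use two standard facts from pseudodifferential calculus [15, §18.1]. For some $N=N(d,s)$:

- Multiplication by $\psi$ has norm at most $C\|\psi\|_{C^N}$ on $H^{-s-1}$.
- If the symbol $g$ of a multiplier $G$ satisfies $|\partial^\alpha g|\le C_\alpha\langle\xi\rangle^{-s-|\alpha|}$, then $\|G(\psi u)-\psi Gu\|_{L^2}\le C\|\nabla\psi\|_{C^N}\|u\|_{H^{-s-1}}$.

Only $\nabla\psi$ enters the second bound because the commutator has, up to a constant, the amplitude $\nabla g(\xi)\cdot\int_0^1\nabla\psi(y+t(x-y))\,dt$.

Take $\psi=\sum\pm\chi$ and $G=\sum_{2^{-i}\le\ell}\pm G_i$, with independent random signs. For $\ell\le1$, rescale as in (2). The symbol $\ell^{-s}g(\xi/\ell)$ satisfies the hypothesis uniformly, and the rescaled $\psi$ has $C^N$ norm at most $K^C$. For $\ell>1$, use $\|\nabla\psi\|_{C^N}\le K^C/\ell$ and $[\mu]_\ell\asymp\ell^{-1}\|\mu\|_{H^{-s-1}}$ without rescaling. The noise coordinates commute with cutoffs exactly. Averaging the squared bounds over the signs proves (3).

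For (4), let $u=\chi\mu-V_ym$, whose moments vanish. Then
$$\Phi u-\chi^\ell\Phi\mu=(1-1^\ell)\Phi u+\big(1^\ell\Phi(\chi\mu)-\chi^\ell\Phi\mu\big)-1^\ell\Phi V_ym .$$
Lemma 3.1 and (3) bound each term, and $|m|_{z_\chi}$, by $C\beta_\chi$. We enlarge $\beta_\chi$ accordingly. ■

## 4. THE SPLITTING THEOREM

Let $\Delta$ be a combination supported on a set $\Omega$ of sites, and let $T\subseteq\Omega$ be a set of *marked* sites.

**Definition 4.1 (Splitting).** *A* splitting *of $(\Delta,T)$ is a finite family $(\Delta_j,T_j,w_j)$, with $T_j\subseteq\Omega$ and $w_j:\Omega\to[0,1]$, such that:*

- *$\sum_j\Delta_j=\Delta$ and $\sum_jw_j=1$;*
- *$T_j$ contains every marked site at which $w_j\ne0$;*
- *$\Delta_j=w_j\Delta$ outside $T_j$.*

When all sites are marked, $\Delta_j$ is simply supported on $T_j$. Section 6 needs unmarked sites, and also needs certain pairs of sites to stay together. A *pairing* assigns to some sites $x\in\Omega$ a weight $\omega(x)\ge0$ and a partner $x'\in\Omega$. We require that $0<|x-x'|\le1$ and that the boxes $B(x',|x-x'|)$ be disjoint. The *loss* of a splitting is
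$$\sum_j\sum_{x\notin T_j}\omega(x)\,w_j(x)\,(1-w_j(x')).$$

**Theorem 4.2.** *For every $\epsilon\in(0,1/2)$ there is a $p=\exp(\epsilon^{-O(1)})$ with the following property. Let $T\neq\emptyset$, and assume one of:*

*(A) all sites of $\Omega$ are marked and there are no pairs;*

*(B) $\nu<1$ and there is no noise.*

*Then there is a splitting with loss at most $\epsilon\sum_x\omega(x)$ and*
$$1\le|T_j|\le p,\qquad\sum_j|T_j|\le(1+\epsilon)|T|,\qquad\sum_j\|\Delta_j\|^2\le(1+\epsilon)\|\Delta\|^2 .$$

In this section only, $n=|T|$, and $n$ is assumed large. For $0\le r\le D+1$, set
$$a_r=\tfrac12(8d)^{-r},\qquad t_r=\lceil n^{1-a_r}\rceil,\qquad\Lambda=n^{a_{D+1}},\qquad K=\lceil(\log n)^{c_0}\rceil,$$
where $c_0$ is a sufficiently small constant. Let $t_{-1}=0$ and $M(t)=C\Lambda^d(n/t)^{3d}$. These choices give
$$M(t_r)\le Cn^{4da_r},\qquad K^2M(t_r)\,t_{r-1}=o(t_r). \tag{5}$$

### 4.1 Cubes and Shells

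We partition space into *cells* $\chi_b$ of two kinds. A *cube cell* is a cutoff of some scale $\ell_b$, whose box $z_b$ has radius $\ell_b$. A *shell* is the difference of an outer and an inner cutoff, and $z_b$ is the box of the inner one. Shells handle sites that accumulate at a point over many scales.

A site $x$ is *clean* if every cutoff used is identically 0 or identically 1 on $B(x,\ell'/K)$, where $\ell'$ is the scale of that cutoff. A clean site lies in exactly one cell.

**Lemma 4.3.** *Let $\ell\le1$ or $\ell=\Lambda$. Suppose we are given a combination $\mu$, at most $n$ marked sites, an integer $1\le t\le n$, a measure on the sites, and a family of* good *boxes closed under taking larger boxes. There is a partition of unity into cells with these properties.*

1. *Every shell has a good box. A cell with a good box is nonzero on at most $2t$ marked sites.*
2. *Apart from the cube cells of one grid, of side $\ell_1\in[\ell\Lambda^{-2/3},\ell\Lambda^{-1/3}]$, there are at most $M(t)$ cells. All scales are at most $\ell_1$.*
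3. *Each point lies in at most $C$ cells. The sites that are not clean carry at most a $C/K$ fraction of the measure.*
4. *There are functions $\Theta_b\ge0$ with $\sum_b\Theta_b\le1$, and numbers $N_{b\tau}\ge0$, such that*
$$\int\Theta_b|\Phi\mu^\tau|^2\le N_{b\tau}^2,\qquad\sum_{b,\tau}N_{b\tau}^2\le(1+1/K)E_\ell(\mu).$$
*Cube cells satisfy $E_{\ell_b}(\chi_b\mu^\tau)\le(1+C/K)N_{b\tau}^2$. If $\ell\le1$, then for every cell, $m=m(\chi_b\mu^\tau)$ and all $y\in z_b$ satisfy*
$$|m|_{z_b}+\|\Phi(\chi_b\mu^\tau-V_ym)-\Theta_b\Phi\mu^\tau\|\le CN_{b\tau}/K^{D+1}. \tag{6}$$

**Proof.** *Scales.* Let $\ell_j=\ell_1\Lambda^{1-j}$ for $j\ge1$. Averaging over $\log\ell_1$ and using (1), we can choose $\ell_1$ in the stated range so that
$$\sum_{j\geq1}[\mu]_{\ell_j}^2\le CE_\ell(\mu)/\log\Lambda. \tag{7}$$

*Centers.* In each coordinate, sort the marked sites and record every $t$-th value. Let $Y$ be the product of these $d$ lists. Then $|Y|\le(n/t)^d$, and every box containing at least $t$ marked sites meets $Y$.

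Choose $J\ge2$ so that a box of radius $\ell_J$ contains at most one site. For $j<J$, let $Y_j$ consist of the centers $y\in Y$ for which $B(y,4\ell_j)$ is good. For $j\ge J$, let $Y_j=\emptyset$. These sets decrease with $j$.

*Cells.* At each level $j$, take a uniformly shifted grid of side $\ell_j$. Mollify the indicators of its cubes $v$ at radius $\ell_j/K$, obtaining a partition of unity $\psi_v$. Let $\phi_j$ be the sum of $\psi_v$ over the cubes within distance $\ell_j$ of $Y_j$, and let $\phi_0=1$. Then $\phi_j=1$ within distance $3\ell_j/4$ of $Y_j$, and $\phi_j=0$ beyond distance $3\ell_j$. Hence
$$1=\sum_{j=1}^J(\phi_{j-1}-\phi_j),\qquad\phi_{j-1}-\phi_j=\phi_{j-1}(1-\phi_j).$$

For $j\ge2$, call a connected component $O$ of the support of $\phi_{j-1}$ *thin* if:

- all centers in $Y_{j-1}\cap O$ belong to $Y_j$;
- they lie within distance $\ell_j$ of one of them, $y$;
- $(\phi_{j-1}-\phi_j)1_O$ is nonzero on at most $t$ marked sites.

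A thin component gives the shell $\phi_{j-1}1_O-\phi_j1_O$, with outer box $B(y,4\ell_{j-1})$ and good inner box $B(y,4\ell_j)$. Every other component, including $O=\mathbb R^d$ for $j=1$, gives the cube cells $\phi_{j-1}1_O\psi_v$. Here $v$ ranges over the level-$j$ cubes not used in $\phi_j$, and $z_b$ is concentric with $v$.

Suppose that a cube cell of level $j<J$ has a good box. A center in the support of $\psi_v$ would belong to $Y_j$, and then $v$ would have been used in $\phi_j$. So there is no such center, and the cell has fewer than $t$ marked sites. At level $J$ it has at most one.

*Overlap.* Let $j(x)$ be the first level $j$ with $\mathrm{dist}(x,Y_j)>\ell_j/2$. It does not depend on the shifts. For $j<j(x)$ we have $\phi_j=1$ on $B(x,\ell_j/4)$. For $j>j(x)$ we have $\phi_j=0$ on $B(x,\ell_j)$. So only the levels $j(x)$ and $j(x)+1$ contribute cells at $x$.

If at both of these levels $x$ is farther than $2\ell_j/K$ from all grid faces, then $x$ is clean. This fails with probability at most $C/K$. We fix shifts satisfying property 3.

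*Counting.* The first condition for thinness fails for at most $|Y|$ components. If the second fails, then by connectivity $O$ contains two centers at a distance in $(\ell_j,7\ell_{j-1}]$. Each pair of centers does this at no more than two levels. The third condition fails at most $2n/t$ times. So at most $5(n/t)^{2d}$ components with $j\ge2$ are not thin, and each gives at most $C|Y|\Lambda^d$ cube cells.

A thin component contains exactly one component of the next level, with the same centers. Thin components therefore form chains, and each maximal chain is followed by its own non-thin component. Along each chain we merge consecutive shells, closing a group once the numbers of marked sites in its shells add up to at least $t$. Each group telescopes to a single shell with at most $2t$ marked sites. We center both of its boxes at the point $y$ of its last member. There are at most $5(n/t)^{2d}+2n/t$ groups. This proves properties 1 and 2.

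*Variance.* For a cube cell, let $\Theta_b=\chi_b^{\ell_b}$. For a shell $\chi_+-\chi_-$ with scales $\ell_\pm$, let $\Theta_b=\chi_+^{\ell_+}-\chi_-^{\ell_-}$, which is non-negative. Before merging, level $j$ contributes at most $\phi_{j-1}^{\ell_{j-1}}-\phi_j^{\ell_j}$ to $\sum_b\Theta_b$, where $\ell_0=\ell$. Merging does not change the sum, so $\sum_b\Theta_b\le1^\ell$.

Discard the cells that vanish on all sites, and apply Lemma 3.2 to each $\mu^\tau$ at each level. Let $\beta_{b\tau}$ be the sum of $\beta_\chi$ over the one or two cutoffs of cell $b$. Put
$$N_{b\tau}^2=\int\Theta_b|\Phi\mu^\tau|^2+K^{2D+2}\beta_{b\tau}^2 .$$
By (7), the second terms total at most $K^CE_\ell(\mu)/\log\Lambda$. This is at most $E_\ell(\mu)/K$ when $c_0$ is small. The bound for cube cells follows from (3), and (6) follows from (4). For a shell, we subtract the two instances of (4) at the same point $y$, and use Lemma 3.1(1) for the moments. ■

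### 4.2 Screening

The corrections $V_ym$ in (6) involve noise-free values and derivatives, which cannot be observed. We must replace them by a few actual observations. This is not always possible locally: the sites may be noisy, or lie close to an algebraic surface. We use induction on the number of moments that can be imitated.

Assume case (A). Call a box $a$ *$r$-full* if there are an $r$-dimensional space $H$ of functionals on $\mathcal P$ and a set $W\subseteq\Omega$ such that
$$|W|\le3t_{r-1},\qquad\|\mathrm{Res}(V_ah,W)\|\le K^r|h|_a\quad\text{for all }h\in H.$$
Every box is 0-full, and no box is $(D+1)$-full.

**Lemma 4.4.** *Let $0\le r\le D$, and let $z$ be a box of radius $\ell\le1$ that is not $(r+1)$-full. Let $\mu$ be supported on $T'\subseteq T\cap z$. There are a partition of unity $\chi_b$ on $T'$, with supports $T_b$, and a set $U\subseteq\Omega$ such that $|T_b|\le2t_r$, $|U|\le CK^2t_r$, and*
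$$\sum_b|T_b|\le(1+C/K)|T'|,\qquad\sum_b\|\mathrm{Res}(\chi_b\mu,U)\|^2\le(1+C/K)E_\ell(\mu).$$

**Proof.** Apply Lemma 4.3 with marked set $T'$, its counting measure, and $t=t_r$. A box is good if it contains an $r$-full box. At most $CM(t_r)$ cells meet $T'$, and their boxes lie in $2z$.

A cell whose box is not good is a cube cell, and its box is not $r$-full. We apply the induction hypothesis to $\chi_b\mu$, multiply the resulting partition by $\chi_b$, and add the resulting set to $U$. For $r=0$ there are no such cells.

For each good cell $b$, choose an $r$-full box $a\subseteq z_b$, with witnesses $H$ and $W$. Add $W$ to $U$. By Lemma 3.1,
$$\|\mathrm{Res}(V_zh,W)\|\le CK^r|h|_z\quad\text{for all }h\in H. \tag{8}$$

Fix $\tau$, and write $N=N_{b\tau}$. Decompose $m=m(\chi_b\mu^\tau)$ as $h+g$, where $h\in H$ and $g$ is orthogonal to $H$ in the norm $|\cdot|_z$. With $e=\chi_b\mu^\tau-V_am$, we have
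$$\chi_b\mu^\tau=V_zg+e+V_ah+(V_ag-V_zg).$$
By (6) and Lemma 3.1, $|h|_a\le CN/K^{D+1}+C|g|_z$. Therefore, modulo the span of the observations in $W$,
$$\chi_b\mu^\tau\equiv V_zg+e+e',\qquad\|e'\|\le CN/K+CK^r|g|_z. \tag{9}$$

We claim that $|g|_z\le CN/K^{r+1}$. Suppose $g\ne0$. The set $W'=W\cup T_b$ has at most $3t_r$ sites. Since $\|e\|\le CN$, (9) gives
$$\|\mathrm{Res}(V_zg,W')\|\le CN+CK^r|g|_z .$$
Together with (8), this shows that $H+\mathbb Rg$ and $W'$ satisfy the inequality defining fullness of $z$, with constant $CK^r+CN/|g|_z$. As $z$ is not $(r+1)$-full, this constant exceeds $K^{r+1}$. The claim follows.

Substituting the claim in (9), we obtain for all good cells and all $\tau$, modulo the span of $U$,
$$\chi_b\mu^\tau\equiv V_zg_{b\tau}+u_{b\tau},\qquad\|\Phi u_{b\tau}-\Theta_b\Phi\mu^\tau\|\le CN_{b\tau}/K. \tag{10}$$
Terms with $N_{b\tau}=0$ vanish modulo this span, and we omit them.

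It remains to cancel $V_zg_{b\tau}$. We perform $K^2$ rounds. In each round, consider the vectors $g_{b\tau}/N_{b\tau}$ of the remaining good cells, and choose among them a basis of their span with maximum volume. Remove the at most $D$ cells involved, and add their sites to $U$. Removed cells have residual zero.

Let $b$ be a cell that is never removed. By Cramer's rule, $g_{b\tau}/N_{b\tau}$ has coefficients in $[-1,1]$ in the basis of each round. Averaging over the rounds gives
$$g_{b\tau}/N_{b\tau}=\sum_ic_i\,g_i/N_i .$$
Here $i$ ranges over at most $DK^2$ chosen pairs $(b_i,\tau_i)$, we have $|c_i|\le K^{-2}$, and no cell occurs more than $D$ times. By (10), $V_zg_i\equiv-u_i$. Hence
$$\chi_b\mu^\tau\equiv u_{b\tau}-N_{b\tau}\sum_ic_iu_i/N_i .$$
Since $\sum_i\Theta_{b_i}\le D$, the pointwise Cauchy–Schwarz inequality gives
$$\Big\|\sum_ic_i\Theta_{b_i}\Phi\mu^{\tau_i}/N_i\Big\|^2\le D\sum_ic_i^2\le D^2/K^2 .$$
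The errors in (10) add at most $CD/K$ to the norm of $\sum_ic_iu_i/N_i$. We conclude that $\|\mathrm{Res}(\chi_b\mu^\tau,U)\|\le(1+C/K)N_{b\tau}$.

Summing over all cells, property 4 of Lemma 4.3 gives the variance bound, and property 3 gives the bound on $\sum|T_b|$. Finally, $|U|\le2DK^2t_r+CK^2M(t_r)t_{r-1}\le CK^2t_r$ by (5). The induction has at most $D+1$ steps, so the constants stay bounded. ■

We can now prove the separator theorem.

**Lemma 4.5.** *In case (A) or (B), there are a partition of unity $\chi_b$ on $\Omega$ and a nonempty set $U\subseteq\Omega$ as follows. With $T_b=\{x\in T:\chi_b(x)\neq0\}$, we have $|U|,|T_b|\le n^{1-c}$ and*
$$\sum_b|T_b|\le(1+C/K)n,\qquad\sum_b\|\mathrm{Res}(\chi_b\Delta,U)\|^2\le(1+C/K)\|\Delta\|^2,$$
$$\sum_b\sum_{x\notin U}\omega(x)\chi_b(x)(1-\chi_b(x'))\le\frac CK\sum_x\omega(x).$$

**Proof.** Apply Lemma 4.3 to $\Delta$ with $\ell=\Lambda$ and $t=t_{D+1}$, calling a box good if its radius exceeds 1. As the measure, use the sum of $\omega$ and the counting measure on the marked sites, each normalized to mass one if nonzero.

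Here $Y_2=\emptyset$, so there are no shells. We have $E_\Lambda(\Delta)\le(1+\Lambda^{-2})\|\Delta\|^2$. The cells of level 1 have good boxes and satisfy $\|\chi_b\Delta\|^2\le E_{\ell_b}(\chi_b\Delta)$, and we keep them. The other cells number at most $M(t_{D+1})$ and have scale less than 1. We subdivide each of them.

In case (A), apply Lemma 4.4 with $r=D$ to $\chi_b\Delta$, and let $U$ be the union of the resulting sets. By (5), $|U|\le t_{D+1}$.

In case (B), apply Lemma 4.3 to $\chi_b\Delta$ with $\ell=\ell_b$ and $t=t_D$. Use the marked set $T_b$, and the measure formed as before from $T_b$ and $\chi_b\omega$. Now a box is good if it contains a site of $\Omega$, so cells with other boxes vanish on $\Omega$. For each good cell meeting $z_b$, add to $U$ one site $y$ from its box. Because $\nu<1$ and there is no noise, $V_ym$ is a multiple of $X_y$. So (6) gives the variance bound.

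To bound the loss in case (B), we also add $x$ to $U$ whenever $x$ or $x'$ lies in the box of a cutoff of scale less than $K|x-x'|$. The boxes of a pairing are disjoint, so each cutoff contributes at most $CK^d$ sites. The initial cells of level 1 contribute none. Since $D=1$, (5) gives $|U|\le CK^dM(t_2)M(t_1)\le n^{1/2}$.

If $x\notin U$ is clean in one of the partitions, then every cutoff of that partition takes the same value, 0 or 1, at $x$ and $x'$. So $x$ incurs no loss in that partition. Property 3 bounds the loss of the other sites. The losses of the two stages add, because $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$. In either case, we add an arbitrary site to $U$ if it is empty. ■

### 4.3 Recursion

**Proof of Theorem 4.2.** Take the partition of Lemma 4.5. Color its cells independently and uniformly with $L=\lceil n^{c/3}\rceil$ colors. For color $j$, let $w_j$ be the sum of its functions $\chi_b$, and let $T_j$ be the union of $U$ and its sets $T_b$. With $\rho_b=\mathrm{Res}(\chi_b\Delta,U)$, define
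$$\Delta_j=\frac{P_U\Delta}L+\sum_{b\text{ of color }j}\rho_b=\frac\Delta L+\sum_b\Big(1[b\text{ has color }j]-\frac1L\Big)\rho_b .$$
This is a splitting. Its loss is at most that in Lemma 4.5, and $\sum|T_j|\le\sum|T_b|+L|U|\le(1+C/K)n$. By independence,
$$\mathrm E\sum_j\|\Delta_j\|^2=\frac{\|\Delta\|^2}L+\Big(1-\frac1L\Big)\sum_b\|\rho_b\|^2\le(1+C/K)\|\Delta\|^2 .$$

The total size of the sets $T_b$ of one color has mean at most $2n/L$ and variance at most $2n^{2-c}/L$. By Chebyshev's inequality, all these totals are at most $3n/L$, except with probability $2L^2n^{-c}=o(1/K)$. So some coloring has $|T_j|\le n^{1-c/4}$ for all $j$, and also $\sum\|\Delta_j\|^2\le(1+C/K)\|\Delta\|^2$.

Now recurse on every $(\Delta_j,T_j)$ with $|T_j|>p$. In case (A) the new ground set is $T_j$. In case (B) the new weights are $w_j\omega$. Splittings compose, with multipliers $w_jw_{ji}$, and the loss of the composition is at most the sum of the losses.

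Along each branch, $\log n$ shrinks by a constant factor at every step. The errors $C/K$ on a branch therefore sum to at most $C(\log p)^{-c_0}$. This is at most $\epsilon/2$ for a suitable $p=\exp(\epsilon^{-O(1)})$. ■

## 5. LOCAL SEARCH

The *$p$-Exchange* algorithm starts from any set $S$ of a given size. In each round, it moves to the best set $S'$ of that size with $|S\triangle S'|\le p$. It uses only the covariances.

**Theorem 5.1.** *For every non-integer $\nu$ and $\epsilon\in(0,1)$, there is a $p$ such that $p$-Exchange on sets of size $\min\{n,\lfloor(1+\epsilon)k\rfloor\}$ reaches error at most $(1+\epsilon)\mathrm{OPT}_k$ in polynomial time. This holds for arbitrary noise variances and any number of targets.*

The proof samples a few pieces of a splitting. Let $\alpha,\alpha^*$ be combinations supported on $S,S^*$. Put $\Omega=S\cup S^*$, $\Delta=\alpha^*-\alpha$, and $r=Z-\alpha$.

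In a splitting of $(\Delta,T)$, call a marked site *private* if it lies in only one $T_j$. At such a site, $\Delta_j=\Delta$ and all other pieces vanish. Let $c_j$ be the number of elements of $T_j$ that are not private, plus the number of its private sites in $S^*$, minus the number of its private sites in $S$. For a set $I$ of indices, write $\Delta_I$ and $w_I$ for the sums over $I$, and $T_I$ for the union.

**Lemma 5.2.** *For each $\epsilon\in(0,1)$ there is an $m_0\ge20$ as follows. Take a splitting from Theorem 4.2 with accuracy $\epsilon/20$. Let $N\ge|T|$, $\theta\in[m_0/N,1]$, $\lambda\in[0,1]$, and $\pi_j\ge0$. Then there are a set $I$ and a number $\theta'\in[\theta/2,\theta]$ such that*
$$\sum_{j\in I}|T_j|\le3\theta N,\qquad\sum_{j\in I}c_j\le\theta\big(|S^*\cap T|-|S\cap T|+\epsilon N\big), \tag{11}$$
$$\|r-\Delta_I\|^2+\lambda\|\Delta_I\|^2+\sum_{j\in I}\pi_j\le\|r\|^2+\theta'\Big(\|r-\Delta\|^2-\|r\|^2+(\epsilon+2\lambda)\|\Delta\|^2+2\sum_j\pi_j\Big). \tag{12}$$

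**Proof.** Let $p_0$ be the bound on $|T_j|$, and let $\zeta=64p_0/(\epsilon^2\theta N)$. Put each $j$ into $I$ independently with probability $\theta_j$. Here $\theta_j=\theta$ if $\langle r,\Delta_j\rangle\ge0$, and $\theta_j=(1-\zeta)\theta$ otherwise.

At most $\epsilon N/20$ marked sites are not private. The sets $T_j$ have at most $\epsilon N/10$ non-private elements in total. Hence $\sum_jc_j\le|S^*\cap T|-|S\cap T|+3\epsilon N/20$.

Both sums in (11) have variance at most $2\theta Np_0$. The unequal probabilities shift their means by at most $2\zeta\theta N$, and conditioning on one event $j\in I$ shifts them by at most $p_0$. For large $m_0$, these shifts total at most $\epsilon\theta N/2$. Let $\mathcal G$ be the event (11). Chebyshev's inequality with deviation $\epsilon\theta N/4$ shows that $\mathcal G$ has probability at least $1-\zeta\ge1/2$, also when conditioned on any one event $j\in I$.

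By the choice of the $\theta_j$, it follows that
$$\mathrm E[1_{\mathcal G}\langle r,\Delta_I\rangle]\ge(1-\zeta)\theta\langle r,\Delta\rangle .$$
There are at most $2N$ pieces, so $\|\sum\theta_j\Delta_j\|\le\theta(1+2\zeta\sqrt N)\|\Delta\|$. Therefore
$$\mathrm E\|\Delta_I\|^2\le\Big(\theta^2(1+2\zeta\sqrt N)^2+\theta(1-\theta+\zeta)\big(1+\tfrac\epsilon{20}\big)\Big)\|\Delta\|^2\le(1-\zeta)\theta(1+\epsilon)\|\Delta\|^2 .$$
The last step holds for large $m_0$, because $\zeta\sqrt{\theta N}\to0$ as $\theta N\to\infty$. Also, $\mathrm E\sum_{j\in I}\pi_j\le\theta\sum_j\pi_j$. So (12) holds in expectation conditioned on $\mathcal G$, with $\theta'=(1-\zeta)\theta/\Pr[\mathcal G]$. ■

**Proof of Theorem 5.1.** If $k$ is bounded, then for large $p$ one round is an exhaustive search. So assume that $k$ is large and that $|S|=\lfloor(1+\epsilon)k\rfloor<n$.

Let $S^*$ be optimal for budget $k$, and let $\alpha=P_SZ$ and $\alpha^*=P_{S^*}Z$. Apply Lemma 5.2 in case (A), with accuracy $\epsilon'=\epsilon/20$, $N=3k$, $\theta=m_0/N$, and $\lambda=\pi_j=0$.

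The combination $\alpha+\Delta_I$ is supported on $S\cup T_I$, and it vanishes at the private sites of $T_I$ outside $S^*$. By (11), it uses at most $|S|+\sum_{j\in I}c_j\le|S|$ sites. It is thus supported on a set $S'$ that can be reached in one round if $p\ge6m_0$.

We have $\|\Delta\|^2\le2\mathrm{Err}(S)+2\mathrm{OPT}_k$ and $\theta'\ge1/k$. So (12) gives
$$\mathrm{Err}(S')\le\mathrm{Err}(S)-\tfrac1k\big((1-2\epsilon')\mathrm{Err}(S)-(1+2\epsilon')\mathrm{OPT}_k\big)$$
whenever the bracket is positive. The excess over $\frac{1+2\epsilon'}{1-2\epsilon'}\mathrm{OPT}_k$ therefore shrinks by a factor $1-1/(2k)$ in each round. All values of $\mathrm{Err}$ are rationals of polynomial length, so polynomially many rounds suffice. ■

## 6. ROUGH FIELDS

The optimal error can fall by an arbitrary factor when one site is added, so Theorem 5.1 implies nothing about the exact budget. In this section, we remove the extra sites for fields that are not differentiable.

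**Theorem 6.1.** *Let $\nu<1$, and assume one target and no noise. For every fixed $\epsilon>0$, a set of $k$ sites with error at most $(1+\epsilon)\mathrm{OPT}_k$ can be found in polynomial time. In particular, this holds for the covariance $a^{\|x-y\|_2}$, $0<a<1$, in every fixed dimension.*

We enlarge the neighborhood of the local search. A move exchanges a constant number of sites and, at the same time, lets every other site shift slightly. The shifts are found by convex programming.

By Lemma 3.1(3), $\|X_x-X_y\|\le C|x-y|^\nu$ when $|x-y|\le1$. We also need the following bounds.

**Lemma 6.2.** *Let the boxes $B(y,\rho_y/3)$ be disjoint and centered at sites, with $\rho_y\le1$. Let $v$ be a combination.*

1. *There are functions $\chi_y$ with values in $[0,1]$, supported in these boxes and equal to 1 on $B(y,\rho_y/12)$, such that $\sum_y\rho_y^{2\nu}(\sum_x\chi_y(x)v(x))^2\le C\|v\|^2$.*
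2. *Let $\delta<1/12$. If $v$ vanishes on each $B(y,\rho_y/3)\setminus B(y,\delta\rho_y)$, then*
$$\sum_y\Big\|\sum_{x\in B(y,\delta\rho_y)}v(x)(X_x-X_y)\Big\|^2\le\Big(1+\frac C{\sqrt{\log(1/\delta)}}\Big)\|v\|^2 .$$

**Proof.** We use Lemma 3.2 with constant $K$. The cutoffs $\chi_y$ are supported in $B(y,\ell_y)$ and equal 1 on $B(y,\ell_y/2)$.

For part 1, let $\ell_y$ be the power of two in $(\rho_y/6,\rho_y/3]$. Sum the moment bounds in (4), using (1).

For part 2, use (1) to choose a geometric sequence of scales with ratio $6\delta$ for which $\sum_\ell[v]_\ell^2\le C\|v\|^2/\log(1/\delta)$. Let $\ell_y$ be its member in $(2\delta\rho_y,\rho_y/3]$. The $y$-th combination on the left is then $\chi_yv-V_ym(\chi_yv)$. Apply (4), and note that $\sum_y\|\chi_y^{\ell_y}\Phi v\|^2\le\|v\|^2$. ■

### 6.1 The Algorithm

Let $\lambda$ be a small constant multiple of $\epsilon$. Choose $\delta<1/12$ so that $\delta^{2\nu}\le\lambda^3$ and the factor in Lemma 6.2(2) is at most $1+\lambda/2$.

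Let $S$ be the current set, with $|S|=k$, and let $\alpha=P_SZ$. Give each $y\in S$ the sign of $\alpha(y)$, counting zero as positive. Put $\rho_y=\min\{1,\mathrm{dist}(y,S\setminus\{y\})\}$. The *region* of $y$ is $B(y,\rho_y/3)$, and its *core* is $B(y,\delta\rho_y)$. The regions are disjoint.

A *move* consists of a set $A\subseteq S$ and a set $A'$ of sites outside the regions of $S\setminus A$, with $|A'|\le|A|\le p$. A combination $\gamma$ is *feasible* for the move if:

- it is supported on $A'$ and the cores of $S\setminus A$;
- on the core of each $y\in S\setminus A$, its nonzero values have the sign of $y$.

With sums over the core of $y\in S\setminus A$, define
$$m_y=\sum_x|\gamma(x)|,\qquad L_y=\sum_x|\gamma(x)|\,\|X_x-X_y\|^2,\qquad u_y=\sum_x\gamma(x)(X_x-X_y).$$
These are linear functions on the feasible cone.

We round $\gamma$ independently in each core. We choose one site with probability proportional to $|\gamma(x)|$ and give it the total coefficient of the core. The result has mean $\gamma$ and uses at most $k$ sites. Its expected squared error is
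$$\Psi_0(\gamma)=\|Z-\gamma\|^2+\sum_y\big(m_yL_y-\|u_y\|^2\big).$$
The method of conditional expectations therefore finds a set with error at most $\Psi_0(\gamma)$. We minimize the upper bound
$$\Psi(\gamma)=\Psi_0(\gamma)+\lambda\|\gamma-\alpha\|^2+\sum_y\frac{L_y^2}{\lambda^2\rho_y^{2\nu}} .$$

**Lemma 6.3.** *The quadratic function $\Psi$ is convex.*

**Proof.** Extend $m_y,L_y,u_y$ linearly to the span of the feasible cone. In a direction $v$, the quadratic part of $\Psi$ is
$$(1+\lambda)\|v\|^2-\sum_y\|u_y\|^2+\sum_y\Big(m_yL_y+\frac{L_y^2}{\lambda^2\rho_y^{2\nu}}\Big).$$
Each term of the last sum is at least $-\lambda^2\rho_y^{2\nu}m_y^2/4$. By Lemma 6.2, the whole expression is at least $(\lambda/2-C\lambda^2)\|v\|^2\ge0$. ■

In each round, the algorithm minimizes $\Psi$ for every move and rounds each minimizer. It keeps the best set found, padded to size $k$. Convex quadratic programs can be solved in polynomial time [17]. To keep the data rational, we may replace $\rho_y^{2\nu}$ by the nearest power of two.

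### 6.2 Analysis

**Proof of Theorem 6.1.** Let $S^*$ be an optimal set of size $k$. Put $\alpha^*=P_{S^*}Z$ and $Q=\|\alpha^*-\alpha\|^2\le4\mathrm{Err}(S)$. Define signs and radii $\rho_x^*$ for $S^*$ as we did for $S$. We will exhibit a move and a feasible $\gamma$ with
$$\Psi(\gamma)\le\mathrm{Err}(S)+\theta'\big(\mathrm{OPT}_k-\mathrm{Err}(S)+C\lambda Q\big),\qquad\theta'\ge1/k. \tag{13}$$
The excess over $\mathrm{OPT}_k/(1-4C\lambda)$ then decays geometrically, and the theorem follows as in Section 5.

*Twins.* Call $x\in S^*$ *unmatched* if no site of $S$ with the same sign lies within distance $\delta\rho_x^*/4$. Let $V$ be the set of unmatched sites, and let $N_0=|V|$. On $B(x,\delta\rho_x^*/4)$ with $x\in V$, all nonzero values of $\alpha^*-\alpha$ have the same sign, and the value at $x$ has magnitude at least $|\alpha^*(x)|$. Lemma 6.2(1) for these boxes gives
$$\sum_{x\in V}\alpha^*(x)^2(\rho_x^*)^{2\nu}\le C\delta^{-2\nu}Q. \tag{14}$$

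The disjoint boxes $B(x,\rho_x^*/3)$ of the other $k-N_0$ sites each contain a matching site $y\in S$. Since $|S|=k$, at most $N_0$ of them contain a second site of $S$. In the remaining ones, $\rho_y\ge\rho_x^*/4$, so $x$ lies in the core of $y$.

Thus at least $k-2N_0$ cores contain a site of $S^*$ of the right sign. At most $2N_0$ of their regions contain a second site of $S^*$. We obtain at least $k-4N_0$ *twins* $(x,y)$: the two sites have the same sign, $x$ lies in the core of $y$, and the region of $y$ contains no other site of $S\cup S^*$. We allow $x=y$.

*Thinning the optimum.* Assume for now that $N_0$ exceeds a large constant. For $x\in V$ with $\rho_x^*<1$, let $x^+$ be a nearest other site of $S^*$, and put $d_x=\alpha^*(x)(X_x-X_{x^+})$. If $\rho_x^*=1$, put $d_x=\alpha^*(x)X_x$.

A graph of out-degree at most one is 3-colorable. So there is a set $V_0\subseteq V$ of at least $N_0/3$ sites such that $x^+\notin V_0$ for all $x\in V_0$. Independently for each $x\in V_0$, let $\xi_x=1$ with probability $\eta\le 1/2$, and $\xi_x=-\eta/(1-\eta)$ otherwise. Put $e=\sum_{x\in V_0}\xi_xd_x$.

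The $\xi_x$ have mean zero, so (14) gives $\mathrm E\|e\|^2\le C\eta\delta^{-2\nu}Q$. Choose $\eta=\eta(\lambda,\delta)$ so that this is at most $\lambda Q/2$. By the inequalities of Markov and Chebyshev, some outcome has $\|e\|^2\le\lambda Q$ and at least $\eta N_0/6$ sites with $\xi_x=1$.

The combination $\alpha^\circ=\alpha^*-e$ vanishes at these sites. Let $S^\circ$ be $S^*$ without them. Since $Z-\alpha^*$ is orthogonal to $e$,
$$|S^\circ|\le k-\eta N_0/6,\qquad\|Z-\alpha^\circ\|^2\le\mathrm{OPT}_k+\lambda Q .$$
We discard the at most $N_0$ twins whose coefficient was changed by $e$.

*Splitting.* Let $\Delta=\alpha^\circ-\alpha$, so that $\|\Delta\|^2\le4Q$. Let $\Omega=S\cup S^\circ$, and let $T$ consist of the sites of $\Omega$ not in twins. With $N=10N_0$, we have
$$|T|\le N,\qquad|S^\circ\cap T|-|S\cap T|\le-\eta N/60 .$$
For each twin with $x\ne y$, set $x'=y$ and
$$\omega(x)=|\alpha(y)\alpha^\circ(x)|\,\|X_x-X_y\|^2,\qquad\omega'(x)=\alpha^\circ(x)^2\|X_x-X_y\|^2 .$$
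Apply Lemma 6.2 to $\Delta$ and the regions of the twins. It bounds both $\sum\omega'(x)$ and $\sum\rho_y^{2\nu}(\alpha^\circ(x)-\alpha(y))^2$ by $CQ$. Hence $\sum\omega(x)\le CQ$ as well.

Now apply Lemma 5.2 in case (B) to $\alpha$ and $\alpha^\circ$. Use accuracy $\min\{\lambda,\eta/60\}$, $\theta=m_0/N$, and
$$\pi_j=\sum_{x\notin T_j}\omega(x)w_j(x)(1-w_j(x'))+C\lambda\sum_x\omega'(x)w_j(x).$$
The loss bound of Theorem 4.2 gives $\sum_j\pi_j\le C\lambda Q$. We obtain a set $I$ with $|T_I|\le3m_0$ and $\sum_{j\in I}c_j\le0$. Since $N\le10k$, we also have $\theta'\ge1/k$.

*The move.* Let $\gamma=\alpha+\Delta_I$. Let $A$ consist of the sites of $S$ whose regions meet $T_I$. Let $A'$ be the support of $\gamma$ outside the regions of $S\setminus A$.

Each site of $A'\setminus A$ is either a marked site of $T_I\setminus S$, or the member $x$ of a twin that meets $T_I$. Sites of twins are unmarked, and hence not private. Each private site of $T_I$ in $S\setminus S^\circ$ lies in $A\setminus A'$. Therefore $|A'|-|A|\le\sum_{j\in I}c_j\le0$, and $(A,A')$ is a move if $p\ge3m_0$.

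Consider $y\in S\setminus A$. If $y$ is not in a twin, all sites of $\Omega$ in its region are marked and lie outside $T_I$. So $\gamma=\alpha$ on that region, and $L_y$ and $u_y$ vanish. If $y$ is its own twin, then $\gamma(y)$ is a convex combination of two numbers of the same sign, and again $L_y$ and $u_y$ vanish. Otherwise $y$ has a twin $x\ne y$, and
$$\gamma(y)=(1-w_I(y))\alpha(y),\qquad\gamma(x)=w_I(x)\alpha^\circ(x).$$
In all three cases, $\gamma$ satisfies the feasibility conditions. In the last case,
$$m_yL_y-\|u_y\|^2=\omega(x)w_I(x)(1-w_I(y)),\qquad\frac{L_y^2}{\lambda^2\rho_y^{2\nu}}\le\frac{C\delta^{2\nu}}{\lambda^2}\,\omega'(x)w_I(x).$$
Summed over $y$, these quantities are at most $\sum_{j\in I}\pi_j$. So $\Psi(\gamma)$ is at most the left side of (12), which proves (13).

Finally, suppose that $N_0$ is at most the constant above. Take $e=0$, the splitting with the single piece $(\Delta,T,1)$, and $I$ consisting of that piece. Then $c_1=0$ and $\gamma=\alpha^*$. The same verification gives (13) with $\theta'=1$, provided that $p\ge10N_0$. ■

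## 7. DIFFERENTIABLE FIELDS

Once the field has a gradient, small displacements of sites can encode arithmetic. The next result shows that Theorem 6.1 then fails.

**Theorem 7.1.** *Fix $d\ge2$, a Matérn covariance with rational parameters and $\nu>1$, and constants $b,\delta>0$. It is NP-hard to find at most $k+k^{1-\delta}$ sites with error at most $2^{n^b}\mathrm{OPT}_k$, even for one target and no noise.*

**Proof.** We reduce from Partition. Given positive integers $a_1,\dots,a_h$ with sum $A$ and $h\geq2$, this problem asks for signs $s_i$ with $\sum s_ia_i=0$.

Let $M=h^{\lceil1/\delta\rceil}$ and $k=Mh$, so that $k^{1-\delta}<M$. Let $\tau$ be a small power of two, and let $\sigma=\tau^{\lceil\nu\rceil+1}$. For $u\le M$ and $i\le h$, put $y_{ui}=(3u+i\tau)e_1$. The $n=2k$ sites are $y_{ui}\pm\sigma a_ie_2$, and the target is $Z=\sum_{u,i}F(y_{ui})$. Thus there are $M$ separated copies of one gadget.

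Suppose that suitable signs exist. In each copy, choose the sites $y_{ui}+s_i\sigma a_ie_2$, each with coefficient 1. For $g=\min\{1,\nu-1\}/2$, the spectral representation gives $\|\partial_2F(x)-\partial_2F(y)\|\le C|x-y|^g$. Hence
$$F(y_{ui}+s_i\sigma a_ie_2)-F(y_{ui})=s_i\sigma a_i\,\partial_2F(y_{u1})$$
up to an error of norm at most $C\sigma a_i(h\tau)^g$. The main terms cancel, so $\sqrt{\mathrm{OPT}_k}\le CMA\sigma(h\tau)^g$.

Now suppose that no such signs exist. Consider a predictor on fewer than $k+M$ sites whose residual $v$ has $\|v\|\le\sigma$. View $v$ as a measure. Every test function $\varphi$ satisfies $|\int\varphi\,dv|\le C\|\varphi\|_{H^s}\|v\|$.

Take a bump equal to 1 on $B(y_{ui},\tau/4)$ and supported in $B(y_{ui},\tau/2)$. Its norm is at most $C\tau^{-\nu}$. So the two coefficients in each pair sum to within $C\tau\le1/(2A)$ of 1. In particular, every pair is used.

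Some copy must then use exactly one site from each pair, with signs $s_i$ and coefficients $c_i$. For this copy, $|\sum c_is_ia_i|\ge1/2$. Testing against $x_2$ times a bump of constant size around the copy gives $\|v\|\ge c\sigma$.

The errors in the two cases differ by a factor greater than $2^{n^b}$ for some $\tau$ of polynomial bit length. Bumps of scale $\sigma$ show that the covariance matrix of $F$ at the sites and the points $y_{ui}$ has smallest eigenvalue at least $c\sigma^{2\nu}/n$. Rounding its entries to polynomially many bits therefore gives a valid input and preserves the gap. ■

## 8. CONCLUSIONS AND OPEN PROBLEMS

Consider noise-free Matérn fields with rational parameters and non-integer smoothness, in a fixed dimension $d\ge2$. Assuming P ≠ NP, the prediction error of one target has a PTAS exactly when $\nu<1$. Allowing $\epsilon k$ extra sites restores approximability for every non-integer $\nu$, also with noise and many targets.

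Our algorithms do not cover integer $\nu$, where both integrals in Lemma 3.1 become borderline. The threshold case $\nu=1$ is especially interesting. We also do not know whether Theorem 6.1 extends to noise or to several targets; its rounding step uses the signs of scalar coefficients.

The exchange sizes in our proofs are far too large for practice. It is open whether size polynomial in $1/\epsilon$ suffices, and whether the running time can be reduced to $g(\epsilon)\,n^{O(1)}$.
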